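# Learning with Nonlinear Model Classes from Linear Samples: Beyond Variation Times Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Cardenas and Dexter bound the number of random linear measurements needed to learn with a nonlinear model class by the variation of the class times a squared entropy integral. We prove the same error bound under a weaker measurement condition, built on a quantity that we call the *martingale variation*. The new condition is never more demanding than theirs, up to an absolute constant, and can be smaller by a polynomial factor. The class need not be finite dimensional, and the estimator needs no bound on the norm of the target. For least squares, we show that the entropy integral can be replaced by a single covering number. As an application, we determine the sample complexity of instance-optimal learning of $d\times d$ matrices of rank $s$ from random Pauli measurements. It has order $sd\log(ed/(s\epsilon))$, where $\epsilon$ is the relative squared accuracy.

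## 1 Introduction

Regression, sketching, compressed sensing and quantum tomography all ask for an approximation to an unknown object from random linear measurements. The framework of [1] treats such problems together. Its main theorem multiplies two quantities: the *variation*, which bounds a single measurement, and an entropy integral, which measures the size of the model class.

For scalar measurements of an $n$-dimensional subspace, both factors are at least of order $n$. The general theorem therefore asks for $n^2$ samples, and better bounds come from arguments adapted to particular classes. *Is there one measurement condition that holds for arbitrary classes, improves on this product, and is sharp for classes such as low-rank matrices?* We give such a condition.

### 1.1 The framework

Unless stated otherwise, we use the setting of [1, Thm. 1.1].

- $\mathbb X$ is a separable Hilbert space with norm $\|\cdot\|$. A subspace $\mathbb X_0$ contains the target $x$ and the model class $\mathbb U$, which has at least two points. Complex spaces are regarded as real ones.
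- $A_1,\dots,A_m$ are independent draws from a distribution $\mathcal A$ of linear maps from $\mathbb X_0$ to a Hilbert space. The distribution is isotropic: $\mathbb E\|Av\|^2=\|v\|^2$ for $v\in\mathbb X_0$.
- We observe $A_i$ and $b_i=A_ix+e_i$. The pairs $(A_i,e_i)$ are independent. Thus $e$ may be any fixed vector, and $e_i$ may also be random, biased and dependent on $A_i$.

Write $\bar Av=(A_iv)_{i=1}^m$ and $\|y\|_m^2=m^{-1}\sum_i\|y_i\|^2$. Let $\Delta\mathbb U=\mathbb U-\mathbb U$ and $S(\mathbb V)=\{v/\|v\|:0\ne v\in\mathbb V\}$. Closed balls are denoted by $B(z,r)$, and covering numbers in $\|\cdot\|$ by $\mathcal N(\cdot,t)$. The variation $\Phi=\Phi(S(\Delta\mathbb U);\mathcal A)\ge1$ is the least constant such that, almost surely,
$$\|Av\|^2\le\Phi\|v\|^2\qquad\text{for all }v\in\Delta\mathbb U .$$
Throughout, $0<\epsilon<1$ and implied constants are absolute. In a hypothesis, $m\gtrsim a$ means $m\ge Ca$ for a sufficiently large $C$.

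### 1.2 Contributions

Suppose that $\mathbb U$ lies in a finite-dimensional space and $\Delta\mathbb U$ is a cone. Theorem 1.1 of [1] assumes
$$m\gtrsim\Phi\cdot\Big[\Big(\int_0^{1/2}\sqrt{\log 2\mathcal N(S(\Delta\mathbb U),\tau t)}\,dt\Big)^2+\log(2/\epsilon)\Big],\tag{1.1}$$
where $\tau^2=\Phi/\Phi(S(\Delta\Delta\mathbb U);\mathcal A)\le1$. It concludes that least squares, truncated at a known level $\theta\ge\|x\|$, satisfies
$$\mathbb E\|x-\check x\|^2\lesssim\inf_{u\in\mathbb U}\|x-u\|^2+\epsilon\theta^2+\|e\|_m^2 .\tag{1.2}$$

Our condition involves the doubling exponent $D$ and the martingale variation $\Psi_\kappa$ of $\mathbb U$. Both are defined in §3.

**Theorem 1.1 (Simplified main result).** *Let $0\in\mathbb U$. Suppose that, for some $\kappa\ge2^{15}$,*
$$m\gtrsim\Psi_\kappa+\Phi\cdot\big[D/\kappa+\log(\kappa/\epsilon)\big].\tag{1.3}$$
*Then there is a randomized estimator $\hat x\in\mathbb U$ such that, for every $x\in\mathbb X_0$,*
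$$\mathbb E\|x-\hat x\|^2\lesssim\inf_{u\in\mathbb U}\|x-u\|^2+\epsilon\|x\|^2+\mathbb E\|e\|_m^2 .$$
*Moreover, (1.1) implies (1.3) with $\kappa=2^{15}$.*

This follows from Proposition 3.3 and Theorem 4.1. The latter does not require $0\in\mathbb U$ and also gives a bound in probability. The gains are as follows.

(a) *Arbitrary classes.* With $\kappa=2^{15}$, it is enough that
$$m\gtrsim\Phi\cdot\big[\log2\mathcal N(S(\Delta\mathbb U),1/8)+\log(2/\epsilon)\big].$$
The integral, the parameter $\tau$, finite dimensionality and the cone assumption are not needed. Least squares over a ball also works under this condition, with nonidentical distributions and arbitrary noise (Theorem 4.2).

(b) *Removing the product.* For large $\kappa$, the product $\Phi D$ drops out. For example, a union of $d$ convex sets of dimension $n$ needs only $\Phi\log(2nd/\epsilon)$ samples.

(c) *Sharp bounds for low rank.* For Pauli measurements of rank-$s$ matrices, (1.1) asks for at least order $s^2d^2$ samples. Our result gives $sd\log(ed/(s\epsilon))$, and we prove a matching lower bound for all estimators.

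There are limitations. The estimator in Theorem 1.1 is not least squares, and cannot be (Remark 4.5). It uses knowledge of $\mathcal A$, and we do not claim that it is computationally efficient. Nonidentical distributions, and noise chosen after seeing all the $A_i$, are covered by Theorem 4.2 only. Finally, our comparison is with (1.1), and not with the local, empirical-seminorm conditions of [1, Thm. 4.1].

### 1.3 Related work

The general guarantees in [1] and [11] go through a restricted isometry property (RIP). For $s$-sparse vectors and flat unitary matrices, Burstein, Iosevich and Krause [7] prove the RIP with $O(s\log(2s)\log(2eN/s))$ rows. This is optimal for Walsh matrices [4]. For Pauli measurements, Liu [15] proves it with $O(sd\log^6d)$ samples.

Methods that avoid the RIP have been developed for particular classes. Candès and Plan [8] and Gross [12] recover a fixed sparse vector or low-rank matrix exactly, but their stability estimates are weaker than (1.2). Sparse Fourier algorithms in arbitrary dimension give $\ell^2$ guarantees from $O(s\log s\log N)$ samples [9, 17]. Multistage stochastic methods [2, 14] cover sparse and low-rank models, but pay a logarithm of the dimension again at every stage.

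Our proofs use several known ideas.

- Building a strongly convex function from martingales goes back to Pisier [18]. It was applied to online learning in [19].
- One potential serves all scales in [7]. The charging of costs to unidentified frequencies in [9] is a coordinatewise relative of our Lemma 9.1.
- Reusing a validation set through short transcripts comes from [5, 10].
- Random rounding is used to recycle Fourier samples in [17]. We round with the exponential mechanism [16] and stop by a rule of Lepski type.
- Doubling dimension is used in learning theory in [6], and in chaining arguments for embeddings in [13].

The contribution here is the quantity $\Psi_\kappa$, in which increments are normalized by the remaining diameter, together with the learning theorem and the estimates for it.

### 1.4 Outline

Section 2 gives examples and §3 the definitions. The main results are in §4 and their applications in §5. Sections 6–9 contain the proofs.

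## 2 Examples

**Example 2.1 (Unions of convex sets).** Let $\mathbb U=\mathbb U_1\cup\dots\cup\mathbb U_d$, where each $\mathbb U_k$ is convex of dimension at most $n$, with $n\ge1$. This includes unions of subspaces. It also includes the range of a ReLU network, with or without biases, that has $n$ inputs and is affine on each of $d$ polyhedra covering $\mathbb R^n$.

**Example 2.2 (Convex hulls).** As in [1, §4.3], suppose that $\Delta\mathbb U$ is a cone whose elements of norm at most one lie in the convex hull of a finite set $\mathbb G\subset\mathbb X_0$. Put $\Phi_{\mathbb G}=\max_{g\in\mathbb G}\operatorname{ess\,sup}\|Ag\|^2$. Then $\Phi\le\Phi_{\mathbb G}$.

**Example 2.3 (Low-rank structure).** Let $\|\cdot\|_{S_p}$ be the Schatten norm. Let $T$ be a linear isometry from $\mathbb X_0$ into a space of finite matrices with norm $\|\cdot\|_{S_2}$. Suppose that $1\le s\le d$ and that, for all $u\in\mathbb U$ and $v\in\mathbb X_0$,
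$$\operatorname{rank}Tu\le s,\qquad\operatorname{rank}Tv\le d,\qquad\|Av\|^2\le\mu\|Tv\|_{S_1}^2\ \text{ a.s.}$$
Then $\Phi\le2\mu s$. Special cases include the following.

- *Pauli measurements.* Here $d=2^q\ge2$, $\mathbb X=\mathbb C^{d\times d}$, and $\mathbb U$ consists of the matrices of rank at most $s$. We have $Av=\sqrt d\operatorname{tr}(Pv)$, where $P$ is a uniformly random tensor product of $q$ Pauli matrices. Take $T$ to be the identity and $\mu=d$.
- *Group sparsity.* Let $G_1,\dots,G_d$ be a partition of the coordinates, and let the $k$th column of $Tv$ be $v1_{G_k}$. Then $\mu$ is any almost sure bound on $\max_k\|A|_{G_k}\|^2$. Singleton groups give ordinary sparsity and coherence.
- *Analysis sparsity.* For a Parseval frame $(f_k)_{k\le d}$, take $Tv=\operatorname{diag}(\langle v,f_k\rangle)$ and $\mu=\max_k\operatorname{ess\,sup}\|Af_k\|^2$.

## 3 Key concepts

**Definition 3.1 (Doubling exponent).** $D$ is the least number in $[1,\infty]$ such that every bounded subset of $\mathbb U$ is a union of at most $e^D$ sets of at most half its diameter.

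A finite set $\mathbb W$ has *spread at most $\kappa$* if $\operatorname{diam}\mathbb W\le\kappa\|w-w'\|$ for all distinct $w,w'\in\mathbb W$. We write
$$L=\lfloor\log_2\kappa\rfloor+1,\qquad\|v\|_{\mathcal A}=\operatorname*{ess\,sup}_{A\sim\mathcal A}\|Av\| .$$

**Definition 3.2 (Martingale variation).** Let $\mathbb W\subseteq\mathbb U$ be finite. An *exposure* in $\mathbb W$ is a $\mathbb W$-valued random variable $X$ on a finite probability space, together with a finite filtration $(\mathcal F_t)_{t\ge0}$ whose last member determines $X$. Let $M_t=\mathbb E[X\mid\mathcal F_t]$. Let $R_t$ be the diameter of the support of the conditional law of $X$ given $\mathcal F_t$. The *cost* of the exposure is
$$\mathbb E\sum_{t\ge1}\frac{\|M_t-M_{t-1}\|_{\mathcal A}^2}{R_{t-1}^2},\qquad\text{with }0/0=0 .$$
Let $\Psi(\mathbb W)$ be the supremum of these costs. The *martingale variation* $\Psi_\kappa$ is the supremum of $\Psi(\mathbb W)$ over all finite $\mathbb W\subseteq\mathbb U$ of spread at most $\kappa$.

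The variation compares the largest measurement of one difference with its length. The martingale variation sums such ratios while an element of the class is gradually revealed.

**Proposition 3.3.** *For every model class and every $\kappa\ge1$,*
$$\Psi_\kappa\le2\Phi DL,\qquad D\le\log\big(4\mathcal N(S(\Delta\mathbb U),1/8)\big).$$
*In particular, (1.1) implies $m\gtrsim\Phi[D+\log(2/\epsilon)]$, which implies (1.3) with $\kappa=2^{15}$.*

## 4 Main results

### 4.1 General result

**Theorem 4.1.** *Consider the setup of §1.1 with $\Phi,D<\infty$, and fix $u_0\in\mathbb U$. Suppose that (1.3) holds for some $\kappa\ge2^{15}$. Then there is a randomized estimator $\hat x\in\mathbb U$ such that, for every $x\in\mathbb X_0$,*
$$\mathbb E\|x-\hat x\|^2\lesssim\inf_{u\in\mathbb U}\|x-u\|^2+\epsilon\|x-u_0\|^2+\mathbb E\|e\|_m^2.\tag{4.1}$$
*Also, for each $u\in\mathbb U$, with probability at least $1-\epsilon$,*
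$$\|\hat x-u\|\lesssim\|b-\bar Au\|_m+2^{-1/\epsilon}\|u-u_0\| .\tag{4.2}$$
*If in addition $\kappa\ge\epsilon^{-1/2}$, then (4.1) can be achieved with the term $D/\kappa$ omitted from (1.3).*

The estimator knows neither $\|x\|$ nor the noise level. If a positive $\theta\ge\|x\|$ is given, choose $u_0$ with $\|u_0\|\le\inf_{\mathbb U}\|u\|+\theta$. Then $\|x-u_0\|\le3\theta+\inf_{\mathbb U}\|x-u\|$, so (4.1) gives the bound (1.2).

### 4.2 Least squares

In this subsection the $A_i$ are independent but may have different distributions, subject to $\mathbb E\|\bar Av\|_m^2=\|v\|^2$. As in [1], $\Phi$ is then the largest variation among the nonconstant distributions. The noise may depend arbitrarily on all the $A_i$.

**Theorem 4.2.** *Suppose that $m\gtrsim\Phi\cdot[D+\log(2/\epsilon)]$, and let $\theta\ge\|x\|$ be positive. Let $\hat x$ minimize $\|b-\bar Au\|_m$, to within $\gamma\ge0$, over $\mathbb U\cap B(0,2\theta)$, with $\hat x=0$ if this set is empty. Then $\check x=\min\{1,\theta/\|\hat x\|\}\hat x$ satisfies*
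$$\mathbb E\|x-\check x\|^2\lesssim\inf_{u\in\mathbb U}\|x-u\|^2+\epsilon\theta^2+\gamma^2+\mathbb E\|e\|_m^2 .$$
*If $\mathbb U$ is a cone, the same holds when the minimization is over all of $\mathbb U$, which is the estimator of [1].*

**Remark 4.3 (Nondegenerate sampling).** Suppose only that $\alpha\|v\|^2\le\mathbb E\|\bar Av\|_m^2\le\beta\|v\|^2$. Both theorems apply to the Hilbert norm $(\mathbb E\|\bar Av\|_m^2)^{1/2}$, in which $D$, $\Psi_\kappa$ and the balls are then computed. The variation in this norm is at most $\Phi/\alpha$. Returning to $\|\cdot\|$ multiplies the noise and optimization terms by $1/\alpha$, and the other terms by $\beta/\alpha$.

### 4.3 Lower bounds

**Proposition 4.4.** *Consider the setup of §1.1 with scalar measurements. Let $v_1,\dots,v_N$ be orthonormal with $\pm v_j\in\mathbb U$, and let $\phi\ge2$. Suppose that there is an event of probability $1/\phi$ on which every $Av_j$ belongs to $\{\pm\sqrt\phi\}$, and off which every $Av_j$ vanishes. If an estimator, possibly randomized, has $\mathbb E\|x-\hat x\|^2\le\epsilon<1/8$ from noiseless data for all $x=\pm v_j$, then*
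$$m\gtrsim\phi\log(N/\epsilon).$$

For example, let $\mathbb U$ be the $1$-sparse vectors in $\mathbb R^N$. Let $Av=\sqrt\phi\,\delta\langle a,v\rangle$, where $a$ is a uniform sign vector and $\delta$ is an independent Bernoulli variable of mean $1/\phi$. Then $\Phi\le2\phi$ and $D\le\log(9N)$. Hence $\Phi[D+\log(2/\epsilon)]$ is the best possible bound in terms of $\Phi$, $D$ and $\epsilon$ alone. Further improvement needs another quantity, such as $\Psi_\kappa$.

**Remark 4.5 (Least squares does not attain (1.3)).** Take $s$-sparse vectors with $s=\sqrt N$, and sample rows of the Walsh matrix. By [4], for a small constant $c$, a sample of $cs\log^2N$ rows annihilates a nonzero $s$-sparse vector with probability $1-o(1)$. For $x=0$, least squares then has arbitrarily large minimizers, and (1.2) fails for small $\epsilon$. By Corollary 5.3, condition (1.3) already holds with $m\asymp s\log(N/\epsilon)$. So Theorem 4.1 applies even when $\bar A$ is not injective on $\mathbb U$.

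## 5 Application to structured model classes

**Corollary 5.1 (Unions of convex sets).** *In Example 2.1, $\Psi_\kappa\le4\Phi\log d+8\Phi L$. Consequently (4.1) and (4.2) hold if*
$$m\gtrsim\Phi\cdot\log(2nd/\epsilon).$$

The union-of-subspaces bounds in [1, §4.3] are either linear in $n$, or use the variation of a union of subspaces containing $\Delta\mathbb U$. Here the dependence on $n$ is logarithmic, and only the variation of $\Delta\mathbb U$ appears.

**Corollary 5.2 (Convex hulls).** *In Example 2.2, $\Psi_\kappa\le8\Phi_{\mathbb G}L\log|\mathbb G|$. Consequently (4.1) and (4.2) hold if*
$$m\gtrsim\Phi_{\mathbb G}\log(2|\mathbb G|)\log(2D)+\Phi\log(2/\epsilon).$$

If $\Delta\mathbb U$ lies in a union of $d$ subspaces of dimension $n$, then $D\lesssim n+\log(2d)$. The leading term then has two fewer logarithmic factors than the corresponding bound in [1, §4.3].

**Corollary 5.3 (Low-rank structure).** *In Example 2.3, $\Psi_\kappa\lesssim\mu s\log(e\kappa d/s)$. Consequently (4.1) can be achieved if*
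$$m\gtrsim\mu s\log\frac{ed}{s\epsilon}.\tag{5.1}$$
*If $m\gtrsim\mu s\log(edD/(s\epsilon))$, then (1.3) holds, and hence so does (4.2).*

*For Pauli measurements, the order $sd\log(ed/(s\epsilon))$ in (5.1) is necessary for every estimator satisfying (4.1) with $u_0=0$. This holds for all $1\le s\le d$, and all $\epsilon$ below a threshold depending only on the constant in (4.1).*

For group sparsity, (5.1) has one logarithm in place of the four in [1, §5.2].

## 6 Technical ingredients for the proofs

The first two lemmas are standard.

**Lemma 6.1.** *Let $\zeta_1,\dots,\zeta_n\in[0,K]$ be adapted to a filtration, and let $\bar\zeta_i$ be the conditional mean of $\zeta_i$ given the past. For $\ell>0$, each of the inequalities*
$$\sum\bar\zeta_i\le2\sum\zeta_i+2K\ell,\qquad\sum\zeta_i\le2\sum\bar\zeta_i+K\ell$$
*fails with probability at most $e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. By successive conditioning, $\exp(K^{-1}\sum(\bar\zeta_i/2-\zeta_i))$ and $\exp(K^{-1}\sum(\zeta_i-2\bar\zeta_i))$ have mean at most one. Apply Markov's inequality. ∎

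In particular, for fixed $v\in\Delta\mathbb U$ and $j\ge1$,
$$\begin{aligned}\mathbb P\big(\|\bar Av\|_m<\tfrac12\|v\|\big)&\le e^{-m/(4\Phi)},\\ \mathbb P\big(\|\bar Av\|_m^2>(2+j/4)\|v\|^2\big)&\le e^{-jm/(4\Phi)}.\end{aligned}\tag{6.1}$$
This also holds in the setting of §4.2. There we apply the lemma to the nonconstant terms, since the other terms equal their means.

**Lemma 6.2.** *If $(p_t)$ is a martingale of probability vectors on $d$ points, then $\mathbb E\sum_t\|p_t-p_{t-1}\|_1^2\le2\log d$.*

*Proof.* Pinsker's inequality gives $\|p_t-p_{t-1}\|_1^2\le2\,\mathrm{KL}(p_t\|p_{t-1})$. By the martingale property, the mean of this divergence is the expected decrease in Shannon entropy at step $t$. The sum telescopes. ∎

Next we divide an exposure into scales. Let $\mathbb W$ have at least two points and spread at most $\kappa$. Put $\partial_t=M_t-M_{t-1}$ and
$$\sigma_j=2^{-j}\operatorname{diam}\mathbb W,\qquad t_j=\min\{t:R_t\le\sigma_j\},\qquad I_j=\{t:t_j<t\le t_{j+1}\}.$$
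The $t_j$ are stopping times with $t_0=0$. The bound on the spread gives $R_{t_L}=0$, so later increments vanish. For $t\in I_j$ we have $R_{t-1}>\sigma_j/2$. Therefore, for any seminorm $\|\cdot\|_*$,
$$\mathbb E\sum_t\frac{\|\partial_t\|_*^2}{R_{t-1}^2}\le4\sum_{j=0}^{L-1}\sigma_j^{-2}\,\mathbb E\sum_{t\in I_j}\|\partial_t\|_*^2 .\tag{6.2}$$
Orthogonality of martingale increments and the bound $\|X-M_{t_j}\|\le\sigma_j$ give
$$\mathbb E\sum_{t\in I_j}\|\partial_t\|^2\le\sigma_j^2,\qquad\text{and so}\qquad\mathbb E\sum_t\frac{\|\partial_t\|^2}{R_{t-1}^2}\le4L.\tag{6.3}$$
We also fix an $\mathcal F_{t_j}$-measurable point $z_j$ in the conditional support of $X$ at time $t_j$. It satisfies $\|X-z_j\|\le\sigma_j$.

*Proof of Proposition 3.3.* Let $p_t$ be the conditional law of $X$, and let $z$ lie in the support of $p_{t-1}$. Then
$$\partial_t=\sum_w(p_t(w)-p_{t-1}(w))(w-z),$$
so $\|\partial_t\|_{\mathcal A}\le\sqrt\Phi R_{t-1}\|p_t-p_{t-1}\|_1$. Lemma 6.2 gives $\Psi(\mathbb W)\le2\Phi\log|\mathbb W|$. Halving $L$ times splits a set of spread at most $\kappa$ into singletons, so $\log|\mathbb W|\le DL$. This proves the first bound.

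Now let $\mathbb V\subseteq\mathbb U$ have diameter $R$, and fix $v_0\in\mathbb V$. Each point of $\mathbb V$ has the form $v_0+ty$, with $t\in[0,R]$ and $y\in S(\Delta\mathbb U)$. Round $y$ to a minimal $1/8$-cover, and round $t$ to the nearest of $R/8,3R/8,5R/8,7R/8$. The point moves by at most $R/4$. This proves the second bound.

Finally, since $\tau\le1$, the integral in (1.1) is at least $\frac18\sqrt{\log2\mathcal N(S(\Delta\mathbb U),1/8)}$. Its square is thus at least $D/128$. The last assertion follows, because $L=16$ when $\kappa=2^{15}$. ∎

## 7 Proof of Theorem 4.1

We first learn within a finite set. We then reuse the same data at many scales, and finally estimate the starting scale.

### 7.1 Learning within a finite set

**Proposition 7.1.** *Let $\mathbb W\subseteq\mathbb U$ be finite and nonempty, with spread at most $\kappa$. Suppose that $m\gtrsim\Psi(\mathbb W)+\Phi\log(2\kappa)$. There is an estimator $\hat w\in\mathbb W$ such that, for each $w\in\mathbb W$,*
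$$\mathbb P\big(\|\hat w-w\|>128\|b-\bar Aw\|_m\big)\le e^{-cm/\Phi},\qquad c=2^{-16}.$$

*Proof.* We may assume $|\mathbb W|\ge2$.

*Step 1: a potential.* For $\mathbb V\subseteq\mathbb W$, let $\mathcal P(\mathbb V)$ be the countable set of probability measures on $\mathbb V$ with rational weights. Write $\bar\nu$ for the mean of $\nu$. Almost surely, $\|A_iv\|\le\|v\|_{\mathcal A}$ for all $i$ and all differences $v$ of such means.

Let $H(\nu)\in[0,\Psi(\mathbb W)]$ be the supremum of the costs of exposures with $X\sim\nu$. If $\nu,\nu'\in\mathcal P(\mathbb V)$ and $\operatorname{diam}\mathbb V=\sigma>0$, then
$$H\Big(\frac{\nu+\nu'}2\Big)\ge\frac{H(\nu)+H(\nu')}2+\frac{\|\bar\nu-\bar\nu'\|_{\mathcal A}^2}{4\sigma^2}.\tag{7.1}$$
To see this, first reveal a fair coin that selects $\nu$ or $\nu'$, and then run a nearly optimal exposure of the selected law. The first increment is $\pm(\bar\nu-\bar\nu')/2$, and $R_0\le\sigma$.

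*Step 2: the estimator.* Let $n_0=\lfloor m/(4L)\rfloor$ and $n=2Ln_0$, so that $m/4\le n\le m/2$. Indices $1,\dots,n$ are used for training, and $n+1,\dots,2n$ for validation. Write $\|\cdot\|_{\rm val}$ for the root mean square over the latter.

We maintain an active set $\mathbb V$ and a score $g:\mathbb W\to\mathbb R$. Initially $\mathbb V=\mathbb W$ and $g=0$. Define
$$G(\nu)=H(\nu)+\int g\,d\nu,\qquad F=\sup_{\nu\in\mathcal P(\mathbb V)}G(\nu).$$
Perform at most $2L$ rounds. In each round, set $\sigma=\operatorname{diam}\mathbb V$ and proceed as follows.

1. Take the next $n_0$ training indices $i$ in turn. Let $\nu_i$ be the first element of $\mathcal P(\mathbb V)$, in a fixed enumeration, with $G(\nu_i)\ge F-1/n$. Put $x_i=\bar\nu_i$ and update
$$g(v)\leftarrow g(v)+\sigma^{-2}\langle b_i-A_ix_i,\,A_i(v-x_i)\rangle .$$
2. Let $y$ be the average of these $n_0$ points $x_i$. *Accept* the round if $\|b-\bar Ay\|_{\rm val}\le\sigma/8$, and *reject* it otherwise.
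3. On acceptance, stop if $\mathbb V\cap B(y,\sigma/4)$ is empty. Otherwise replace $\mathbb V$ by this set, and stop if it is a singleton.

The output $\hat w$ is the first point of the final $\mathbb V$. Each replacement at least halves the diameter, so at most $L$ rounds are accepted.

*Step 3: a deterministic inequality.* Fix $w\in\mathbb W$. Put $\xi_i=b_i-A_iw$, $h_i=w-x_i$ and $\rho_i=b_i-A_ix_i$. Let $\sigma_i$ be the value of $\sigma$ when index $i$ is processed.

Just before that update, (7.1) and the choice of $\nu_i$ give
$$G(\nu)\le F+\frac1n-\frac{\|\bar\nu-x_i\|_{\mathcal A}^2}{2\sigma_i^2}\qquad\text{for all }\nu\in\mathcal P(\mathbb V).$$
The update adds at most $\sigma_i^{-2}\|\rho_i\|\|\bar\nu-x_i\|_{\mathcal A}$ to $G(\nu)$. Hence $F$ increases by at most $1/n+\|\rho_i\|^2/(2\sigma_i^2)$. Meanwhile $g(w)$ increases by $\sigma_i^{-2}\langle\rho_i,A_ih_i\rangle$, and
$$2\langle\rho_i,A_ih_i\rangle-\|\rho_i\|^2=\|A_ih_i\|^2-\|\xi_i\|^2 .$$
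Initially $F\le\Psi(\mathbb W)$. Shrinking $\mathbb V$ cannot increase $F$, and $F\ge g(w)$ while $w\in\mathbb V$. So, if all $n$ training indices are processed with $w\in\mathbb V$,
$$\sum_{i=1}^n\frac{\|A_ih_i\|^2-\|\xi_i\|^2}{\sigma_i^2}\le2\Psi(\mathbb W)+2.\tag{7.2}$$

*Step 4: concentration.* Let $\ell=2^{-13}n/\Phi$. If $w\in\mathbb V$ and $v\in\operatorname{conv}\mathbb V$, then $\|w-v\|_{\mathcal A}\le\sqrt\Phi\,\sigma$.

First condition on the validation pairs. Let $\zeta_i=\|A_ih_i\|^2/\sigma_i^2$ if index $i$ is processed with $w\in\mathbb V$, and let $\zeta_i=0$ otherwise. That event, $h_i$ and $\sigma_i$ are determined by the earlier training pairs, and $0\le\zeta_i\le\Phi$. By isotropy and Lemma 6.1, except with probability $e^{-\ell}$,
$$\sum\frac{\|h_i\|^2}{\sigma_i^2}\le2\sum\frac{\|A_ih_i\|^2}{\sigma_i^2}+2^{-12}n,\tag{7.3}$$
where both sums are over the indices processed with $w\in\mathbb V$.

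Now condition instead on the training pairs. In any round, $\mathbb V$ and $y$ are determined by the string of earlier accept/reject decisions. There are fewer than $4^L$ such strings. Apply Lemma 6.1 to the validation sample for every string that leads to a round with $w\in\mathbb V$. Except with probability $2\cdot4^Le^{-\ell}$, every executed round that starts with $w\in\mathbb V$ satisfies
$$\begin{aligned}\|w-y\|&\le\sqrt2\,\|\bar A(w-y)\|_{\rm val}+\sigma/64,\\ \|\bar A(w-y)\|_{\rm val}&\le\sqrt2\,\|w-y\|+\sigma/64.\end{aligned}\tag{7.4}$$
By the assumption on $m$, the total failure probability is at most $3\cdot4^Le^{-\ell}\le e^{-\ell/2}\le e^{-cm/\Phi}$.

*Step 5: conclusion.* Assume (7.3) and (7.4). Let $\eta^2=n^{-1}\sum_{i\le2n}\|\xi_i\|^2$, so that $\eta\le2\|b-\bar Aw\|_m$. Call a round *regular* if $\sigma\ge64\eta$. Consider a regular round that starts with $w\in\mathbb V$.

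- If it is accepted, then $\|\bar A(w-y)\|_{\rm val}\le9\sigma/64$. Hence $\|w-y\|\le(9\sqrt2+1)\sigma/64<\sigma/4$, and $w$ stays in $\mathbb V$.
- If it is rejected, then $\|\bar A(w-y)\|_{\rm val}>7\sigma/64$, so $\|w-y\|>\sigma/16$. By convexity, the round contributes at least $n_0/256$ to the left side of (7.3).

Suppose that some executed round is not regular. At the start of the first such round, $w\in\mathbb V$ and $\operatorname{diam}\mathbb V<64\eta$. The output lies in this set, so the claimed error bound holds.

Suppose instead that all executed rounds are regular. Then $w\in\mathbb V$ throughout. If all $2L$ rounds were executed, at least $L$ would be rejected. Also $\sum_{i\le n}\|\xi_i\|^2/\sigma_i^2\le2^{-12}n$. Then (7.2) and (7.3) would give
$$8\cdot2^{-12}n=\frac{Ln_0}{256}\le4\Psi(\mathbb W)+4+3\cdot2^{-12}n,$$
contradicting the assumption on $m$. So the procedure stops earlier, with $\mathbb V=\{w\}$. ∎

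### 7.2 Reusing the samples

We want to apply Proposition 7.1 repeatedly, each time on a net near the previous estimate. That net depends on the data. Choosing its centre at random limits the dependence to what the failure probability in Proposition 7.1 can absorb.

**Proposition 7.2.** *Let $D<\infty$, and let $\mathbb U'\subseteq\mathbb U$ be nonempty with diameter at most $\Theta$, where $\Theta>0$. Let $K\ge0$ be an integer and $\kappa\ge2^{15}$. Suppose that*
$$m\gtrsim\Psi_\kappa+\Phi\cdot\big[D/\kappa+\log(\kappa(K+1)/\epsilon)\big],$$
*where $D/\kappa$ may be omitted if $K=0$. There is a randomized estimator $\hat x\in\mathbb U'$ such that, for each $u\in\mathbb U'$, with probability at least $1-\epsilon/2$,*
$$\|\hat x-u\|\lesssim\|b-\bar Au\|_m+2^{-K}\Theta/\kappa .$$

*Proof. Step 1: the estimator.* For $t>0$, fix a maximal set $\mathcal Z(t)\subseteq\mathbb U'$ with pairwise distances greater than $t$. It is finite because $D<\infty$, and it covers $\mathbb U'$ to within $t$. Put
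$$a_k=2^{-k}\Theta,\qquad r_k=\frac{10a_k}\kappa,\qquad\delta=\frac\epsilon{4(K+1)},\qquad\lambda=4D+2\log(1/\delta).$$
For $z\in\mathcal Z(a_k)$, the set $\mathbb W_{k,z}=\mathcal Z(r_k)\cap B(z,5a_k)$ is nonempty and has spread at most $\kappa$. Let $\hat w_{k,z}$ be the estimator of Proposition 7.1 for this set. All these estimators use the same data.

Fix any $z_0\in\mathcal Z(a_0)$ and put $y_0=\hat w_{0,z_0}$. For $k=1,\dots,K$, draw $z_k\in\mathcal Z(a_k)$ from $q_k(\cdot\mid y_{k-1})$, where
$$q_k(z\mid y)\propto\exp(-\lambda\|z-y\|/a_k),$$
and put $y_k=\hat w_{k,z_k}$. Let $\hat k$ be the first $k<K$ with $\|y_{k+1}-y_k\|>600r_k$, or $K$ if there is none. The output is $\hat x=y_{\hat k}$.

*Step 2: a fixed centre.* Fix $u\in\mathbb U'$ and put $\eta=\|b-\bar Au\|_m$. Call $(k,z)$ *good* if
$$\|\hat w_{k,z}-u\|\le128\eta+257r_k,$$
and *bad* otherwise. This event depends on the data only.

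Fix $w_k\in\mathcal Z(r_k)$ with $\|w_k-u\|\le r_k$. If $\|z-u\|\le4a_k$, then $w_k\in\mathbb W_{k,z}$. The pair is then good provided that the conclusion of Proposition 7.1 holds for $w_k$ and $\|\bar A(u-w_k)\|_m\le2r_k$. By (6.1),
$$\mathbb P\big((k,z)\text{ is bad}\big)\le2e^{-cm/\Phi}\qquad\text{if }\|z-u\|\le4a_k.\tag{7.5}$$
In particular, the event $\mathcal E_0$ that $(0,z_0)$ is bad has probability at most $\delta$.

*Step 3: a random centre.* By doubling, $B(u,2^{j+1}a_k)$ contains at most $e^{(j+2)D}$ points of $\mathcal Z(a_k)$. The normalizing sum of $q_k(\cdot\mid u)$ is at least $e^{-\lambda}$. Since $\lambda\ge4D\ge4$,
$$\sum_{\|z-u\|>4a_k}q_k(z\mid u)\le e^\lambda\sum_{j\ge2}e^{(j+2)D-2^j\lambda}\le e^\lambda\sum_{j\ge2}e^{-\frac34 2^j\lambda}\le e^{-\lambda}.\tag{7.6}$$
If $\|y-u\|\le385r_{k-1}=7700a_k/\kappa$, the triangle inequality gives
$$q_k(z\mid y)\le e^{2\lambda\|y-u\|/a_k}q_k(z\mid u)\le\Lambda\,q_k(z\mid u),\qquad\Lambda:=e^{2^{14}\lambda/\kappa}.$$
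For $k\ge1$, let $\mathcal E_k$ be the event that $\|y_{k-1}-u\|\le385r_{k-1}$ and $(k,z_k)$ is bad. Condition on the data and on $z_1,\dots,z_{k-1}$, apply the last inequality, and take expectations. By (7.5) and (7.6),
$$\mathbb P(\mathcal E_k)\le\Lambda\sum_zq_k(z\mid u)\,\mathbb P\big((k,z)\text{ is bad}\big)\le\Lambda\big(e^{-\lambda}+2e^{-cm/\Phi}\big).$$
Since $\kappa\ge2^{15}$, we have both $\Lambda\le e^{\lambda/2}$ and $\Lambda\le\delta^{-1}e^{2^{16}D/\kappa}$. The assumption on $m$ now gives $\mathbb P(\mathcal E_k)\le2\delta$. So, with probability at least $1-\epsilon/2$, none of $\mathcal E_0,\dots,\mathcal E_K$ occurs.

*Step 4: stopping.* Suppose that none occurs. Let $k^*$ be the largest $k\le K$ with $r_k\ge\eta$, or $0$ if there is none. Then $r_{k^*}\le2\eta+r_K$.

If $(k,z_k)$ is good and $r_k\ge\eta$, then $\|y_k-u\|\le385r_k$. By induction, $(k,z_k)$ is good for all $k\le k^*$. It follows that $\|y_{k+1}-y_k\|\le600r_k$ for $k<k^*$, so $\hat k\ge k^*$. Therefore
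$$\|\hat x-u\|\le128\eta+257r_{k^*}+600\sum_{k\ge k^*}r_k\lesssim\eta+r_K .\qquad∎$$

### 7.3 Proof of Theorem 4.1

Take $K=\lceil1/\epsilon\rceil$. For the last assertion of the theorem, take $K=0$ instead. In both cases $(2^{-K}/\kappa)^2\le\epsilon$.

Split the sample into two parts whose sizes differ by at most one. Their root mean square norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ are at most $\sqrt3\|\cdot\|_m$. Let $\hat\theta$ be $4\|b-\bar Au_0\|_{(1)}$, rounded up to an integer power of two if it is nonzero. If $\hat\theta=0$, output $u_0$. Otherwise apply Proposition 7.2 to the second part, with $\mathbb U'=\mathbb U\cap B(u_0,\hat\theta)$ and $\Theta=2\hat\theta$.

Fix $u\in\mathbb U$, and put $\xi=b-\bar Au$ and $r=\|u-u_0\|$. We always have $\|\hat x-u\|\le\hat\theta+r$. Isotropy gives $\mathbb E\hat\theta^2\lesssim r^2+\mathbb E\|\xi\|_m^2$. By (6.1), the event
$$\mathcal E=\big\{r/2\le\|\bar A(u-u_0)\|_{(1)}\le2r\big\}$$
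has probability at least $1-\epsilon/2$. On this event, $\hat\theta\lesssim r+\|\xi\|_m$. Condition on the first part of the sample. There are three cases.

- If $r\le\hat\theta$, then $\|\hat x-u\|\lesssim\|\xi\|_{(2)}+2^{-K}\hat\theta/\kappa$ with conditional probability at least $1-\epsilon/2$. The error never exceeds $2\hat\theta$.
- If $r>\hat\theta$ and $\mathcal E$ holds, then $r/2\le\hat\theta/4+\|\xi\|_{(1)}$. Hence $r\le4\|\xi\|_{(1)}$ and $\|\hat x-u\|\le8\|\xi\|_{(1)}$.
- If $r>\hat\theta$ and $\mathcal E$ fails, then $\|\hat x-u\|\le2r$.

When $K=\lceil1/\epsilon\rceil$, the first two cases give (4.2). For either choice of $K$, the three cases give
$$\mathbb E\|\hat x-u\|^2\lesssim\mathbb E\|\xi\|_m^2+\epsilon\,\mathbb E\hat\theta^2+\epsilon r^2\lesssim\mathbb E\|\xi\|_m^2+\epsilon r^2 .$$
Finally, $\mathbb E\|\xi\|_m^2\le2\|x-u\|^2+2\mathbb E\|e\|_m^2$ and $r\le\|x-u\|+\|x-u_0\|$. Apply the triangle inequality and take the infimum over $u$ to obtain (4.1). ∎

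## 8 Proof of Theorem 4.2 and Proposition 4.4

We chain inside $\mathbb U$ before normalizing. Every link then belongs to $\Delta\mathbb U$, so second differences do not appear.

**Lemma 8.1.** *In the setting of §4.2, suppose that $\ell:=m/(4\Phi)\ge14D$. Fix $u\in\mathbb U$ and $R>0$. With probability at least $1-2e^{-\ell/2}$,*
$$\|\bar A(v-u)\|_m\ge\tfrac18\|v-u\|\qquad\text{for all }v\in\mathbb U\text{ with }R<\|v-u\|\le2R.$$

*Proof.* This shell has nested partitions, the $j$th of which has at most $e^{jD}$ cells of diameter at most $4R2^{-j}$. Choose a point in each cell, and let $\pi_jv$ be the point chosen in the level-$j$ cell containing $v$. There are at most $e^{(j+1)D}$ links $\pi_{j+1}v-\pi_jv$, each of norm at most $4R2^{-j}$.

For $j\ge7$ we have $\sqrt{2+j/4}\le j/3$. By (6.1), the inequalities
$$\|\bar A(\pi_7v-u)\|_m\ge R/2,\qquad\|\bar A(\pi_{j+1}v-\pi_jv)\|_m\le\tfrac43Rj2^{-j}\quad(j\ge7)$$
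hold for all $v$ in the shell, except with probability
$$e^{7D-\ell}+\sum_{j\ge7}e^{(j+1)D-j\ell}\le2e^{-\ell/2}.$$
Almost surely, $\|A_iy\|^2\le\max\{\Phi,m\}\|y\|^2$ for all $i$ and all $y\in\Delta\mathbb U$. For constant distributions this follows from isotropy. Hence $\|\bar A(v-\pi_jv)\|_m\to0$. Since $\sum_{j\ge7}j2^{-j}=1/8$, we obtain $\|\bar A(v-u)\|_m\ge R/2-R/6\ge\|v-u\|/8$. ∎

*Proof of Theorem 4.2.* We always have $\|x-\check x\|\le2\theta$, so we may assume $\inf_{\mathbb U}\|x-u\|<\theta$. Fix $u\in\mathbb U$ with $\|x-u\|<\theta$. Then $\|u\|\le2\theta$.

Apply Lemma 8.1 to $O(\log(2/\epsilon))$ shells. With probability at least $1-\epsilon/2$,
$$\|v-u\|\le\theta\sqrt\epsilon+16\|\bar A(v-u)\|_m\tag{8.1}$$
for all $v\in\mathbb U$ with $\|v-u\|\le68\theta$. This covers $\mathbb U\cap B(0,2\theta)$.

Suppose now that $\mathbb U$ is a cone. Apply the lemma to one shell about $0$, and apply (6.1) to $u$. With probability at least $1-\epsilon/2$, we have $\|\bar Av\|_m\ge\|v\|/8$ on $\mathbb U$ and $\|\bar Au\|_m\le4\theta$. For $\|v-u\|>68\theta$, it follows that
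$$\|\bar A(v-u)\|_m\ge\tfrac18\|v-u\|-\tfrac{17}4\theta\ge\tfrac1{16}\|v-u\|.$$
So in this case (8.1) holds on all of $\mathbb U$.

In either case, approximate minimality gives $\|\bar A(\hat x-u)\|_m\le2\|b-\bar Au\|_m+\gamma$. Truncation is a contraction that fixes $x$. Hence, with probability at least $1-\epsilon$,
$$\|x-\check x\|\le\|x-u\|+\theta\sqrt\epsilon+32\|\bar A(x-u)+e\|_m+16\gamma.$$
Square, use the bound $2\theta$ on the complementary event, take expectations, and minimize over $u$. ∎

*Proof of Proposition 4.4.* Let $k$ be the number of samples for which the event occurs. We have $\mathbb P(k=0)=(1-1/\phi)^m\ge4^{-m/\phi}$. When $k=0$, the data for $v_1$ and $-v_1$ coincide, and the average of the two squared errors is at least one. Hence $m\ge\phi\log_4(1/\epsilon)$.

Suppose that $m\le\frac12\phi\log_2N$. By Markov's inequality, $2^k\le N$ with probability at least $1/2$. Fix such a realization of the operators, and fix the internal randomness of the estimator. The $2N$ targets then produce at most $N$ data vectors. They are $\sqrt2$-separated, so at least $N$ of them have squared error at least $1/2$. The average risk is therefore at least $1/8$, a contradiction. Adding the two lower bounds on $m$ gives the result. ∎

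## 9 Proof of Corollaries 5.1–5.3

Fix an exposure in a set $\mathbb W\subseteq\mathbb U$ of spread at most $\kappa$. We use the notation $\partial_t,\sigma_j,t_j,I_j,z_j$ of §6.

*Proof of Corollary 5.1.* Let $J$ be the least index with $X\in\mathbb U_J$, and let $p_t(k)=\mathbb P(J=k\mid\mathcal F_t)$. When $p_t(k)>0$, put $c_t(k)=\mathbb E[X\mid\mathcal F_t,J=k]$. This point lies in $\mathbb U_k$ by convexity. For any $z$ in the conditional support of $X$ at time $t-1$,
$$\partial_t=\sum_k\big(p_t(k)-p_{t-1}(k)\big)\big(c_{t-1}(k)-z\big)+\sum_kp_t(k)\big(c_t(k)-c_{t-1}(k)\big),$$
where terms with zero coefficient are omitted. All the vector differences belong to $\Delta\mathbb U$. Hence
$$\|\partial_t\|_{\mathcal A}^2\le2\Phi R_{t-1}^2\|p_t-p_{t-1}\|_1^2+2\Phi\,\mathbb E\big[\|c_t(J)-c_{t-1}(J)\|^2\mid\mathcal F_t\big].$$
The process $c_t(J)$ is the martingale of the exposure whose filtration is generated by $\mathcal F_t$ and $J$. Its diameters are at most $R_t$. Divide by $R_{t-1}^2$, sum over $t$, and apply Lemma 6.2 and (6.3). This gives $\Psi_\kappa\le4\Phi\log d+8\Phi L$.

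An $n$-dimensional ball is covered by $9^n$ balls of a quarter of its radius, so $D\le\log(9^nd)$. Now apply Theorem 4.1 with $\kappa=2^{15}D$. ∎

*Proof of Corollary 5.2.* For each $j$, write $(X-z_j)/\sigma_j=\sum_{g\in\mathbb G}p(g)g$, where $p$ is a random probability vector. Let $p_t=\mathbb E[p\mid\mathcal F_t]$. For $t>t_j$ the point $z_j$ is already known, so
$$\partial_t=\sigma_j\sum_g(p_t(g)-p_{t-1}(g))\,g.$$
By Lemma 6.2, $\mathbb E\sum_{t\in I_j}\|\partial_t\|_{\mathcal A}^2\le2\sigma_j^2\Phi_{\mathbb G}\log|\mathbb G|$. The bound on $\Psi_\kappa$ follows from (6.2). The class is finite dimensional, so $D<\infty$. Apply Theorem 4.1 with $\kappa=2^{15}D$. ∎

For low-rank matrices, the next lemma shows that the logarithm of the dimension is paid once in total, rather than once per scale.

**Lemma 9.1.** *Let $X$ be a matrix of rank at most $s$, and let $\sigma_j=2^{-j}\sigma_0>0$. Let $P_j,Q_j$ be orthogonal projections with $\|P_jX\|_{S_2}\le\sigma_j$ and $\|XQ_j\|_{S_2}\le\sigma_j$. Then*
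$$\sum_j\sigma_j^{-2}\|P_jXQ_j\|_{S_1}^2\le\tfrac{16}3s .$$

*Proof.* Write the singular value decomposition as $X=\sum_i\lambda_iu_iv_i^*$, with $0<\lambda_1\le\lambda_2\le\cdots$. Define $f$ on $(0,\infty)$ to equal $1/\lambda_i$ on consecutive intervals of lengths $\lambda_i^2$, and zero afterwards. Then $f$ is nonincreasing and $\int f^2\le s$. Let $F(y)=\int_0^yf$.

Fix $j$ and put $\omega_i=\frac12(\|P_ju_i\|^2+\|Q_jv_i\|^2)\in[0,1]$. Then
$$\|P_jXQ_j\|_{S_1}\le\sum_i\lambda_i\omega_i,\qquad\sum_i\lambda_i^2\omega_i\le\sigma_j^2 .$$
The first sum is the integral of $f$ over a set that occupies a fraction $\omega_i$ of the $i$th interval. This set has measure at most $\sigma_j^2$. Since $f$ is nonincreasing, $\|P_jXQ_j\|_{S_1}\le F(\sigma_j^2)$.

Since $F$ is nondecreasing,
$$\frac{F(\sigma_j^2)^2}{\sigma_j^2}\le\frac43\int_{\sigma_j^2}^{4\sigma_j^2}\frac{F(y)^2}{y^2}\,dy.$$
These intervals do not overlap. Hardy's inequality $\int_0^\infty F(y)^2y^{-2}dy\le4\int_0^\infty f^2$ completes the proof. ∎

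*Proof of Corollary 5.3.* Identify $v$ with $Tv$. Put
$$\vartheta=\frac1{\log(ed/s)}\in(0,1],\qquad p=\frac2{2-\vartheta}\in(1,2].$$
Then $p-1\ge\vartheta/2$ and $(d/s)^\vartheta\le e$.

*Step 1: splitting the increments.* Let $P_j$ and $Q_j$ project onto the orthogonal complements of the ranges of $z_j$ and $z_j^*$. Since $P_jz_j=0$, $z_jQ_j=0$ and $\|X-z_j\|_{S_2}\le\sigma_j$, Lemma 9.1 applies at every outcome. With $Y_j=P_jXQ_j$ and $a_j=\sigma_j^{-2}\|Y_j\|_{S_1}^2$, it gives
$$\sum_{j<L}a_j\le\tfrac{16}3s.\tag{9.1}$$
For any matrix $Z$, the matrix $Z-P_jZQ_j$ has rank at most $2s$ and Frobenius norm at most $\|Z\|_{S_2}$. Also $\partial_t$ has rank at most $d$. Hölder's inequality for singular values therefore gives
$$\|\partial_t\|_{S_1}^2\le4s\|\partial_t\|_{S_2}^2+2d^\vartheta\|P_j\partial_tQ_j\|_{S_p}^2.\tag{9.2}$$

*Step 2: the second term.* Ball, Carlen and Lieb [3] proved that, for $1\le p\le2$ and all matrices $Y,Z$,
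$$\tfrac12\big(\|Y+Z\|_{S_p}^2+\|Y-Z\|_{S_p}^2\big)\ge\|Y\|_{S_p}^2+(p-1)\|Z\|_{S_p}^2 .$$
Apply this to the pair $(Y+Z/2,\,Z/2)$, where $Y$ is fixed and $Z$ is random with mean zero. Jensen's inequality yields
$$\mathbb E\|Y+Z\|_{S_p}^2\ge\|Y\|_{S_p}^2+\tfrac{p-1}2\,\mathbb E\|Z\|_{S_p}^2.$$
From time $t_j$ onwards, $P_jM_tQ_j$ is a martingale with final value $Y_j$. Applying the last inequality conditionally and summing gives
$$\mathbb E\sum_{t\in I_j}\|P_j\partial_tQ_j\|_{S_p}^2\le\frac4\vartheta\,\mathbb E\|Y_j\|_{S_p}^2.\tag{9.3}$$
Next, $\|Y_j\|_{S_p}\le\|Y_j\|_{S_1}^{1-\vartheta}\|Y_j\|_{S_2}^\vartheta$ and $\|Y_j\|_{S_2}\le\sigma_j$. By the weighted arithmetic-geometric mean inequality,
$$d^\vartheta\sigma_j^{-2}\|Y_j\|_{S_p}^2\le e\,s^\vartheta a_j^{1-\vartheta}\le e(\vartheta s+a_j).\tag{9.4}$$

*Step 3: summing the scales.* By (6.3) and (9.2)–(9.4),
$$\sigma_j^{-2}\,\mathbb E\sum_{t\in I_j}\|\partial_t\|_{S_1}^2\le(4+8e)s+\frac{8e}\vartheta\,\mathbb Ea_j .$$
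Since $\|v\|_{\mathcal A}^2\le\mu\|v\|_{S_1}^2$, the bounds (6.2) and (9.1) give
$$\Psi_\kappa\lesssim\mu s\,(L+1/\vartheta)\lesssim\mu s\log(e\kappa d/s).$$
Recall that $\Phi\le2\mu s$, and note that $D<\infty$ by finite dimensionality. For (5.1), use the last assertion of Theorem 4.1 with $\kappa=2^{15}\epsilon^{-1/2}$. For (1.3), take $\kappa=2^{15}D$.

*Step 4: the Pauli lower bound.* Rounding $s$ down, we may assume that $d/s=2^k$. For $y\in\{0,1\}^k$, let $\Pi_y$ be the projection onto the $y$th coordinate of $\mathbb C^{2^k}$, and put $v_y=s^{-1/2}\,\Pi_y\otimes I_s$. These $d/s$ matrices are orthonormal and have rank $s$.

Consider the event that the first $k$ factors of $P$ are diagonal and its remaining factors are the identity. It has probability $2^k/d^2=1/(sd)$. On this event every $Av_y$ equals $\pm\sqrt{sd}$, and off it every $Av_y$ vanishes.

An estimator satisfying (4.1) with constant $C_0$ and $u_0=0$ has risk at most $C_0\epsilon$ at each $\pm v_y$. For $C_0\epsilon<1/8$, Proposition 4.4 gives $m\gtrsim sd\log(d/(sC_0\epsilon))$. This has the claimed order once $\epsilon$ is small in terms of $C_0$. ∎
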